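# The Best Use of $n$ Links in Leader-Follower Networks: An $n^{-1/3}$ Law for Average-Cost LQG Teams with Unstable Mean-Field Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic Gaussian team with one leader and $n$ mean-field coupled followers is studied under the long-run average cost. The agents communicate over a fixed directed graph, and each link shows the state of one agent to another. Baharloo, Arabneydi and Aghdam showed that, over a fixed horizon, the star of $n$ links leaving the leader comes within $\mathcal O(1/n)$ of the centralized optimum. We determine the order of the least loss over all graphs with at most $m$ links and all strategies, nonlinear ones included, for $n/2\le m\le n^2/2$. We assume positive definite weights and noise covariances, stabilizability, and a nondegeneracy condition on the centralized gains. If the matrix that propagates the mean-field error is stable, the star is order-optimal. If its spectral radius exceeds one, every strategy on the star loses at least a negative power of $\log n$, whereas the best graph with $n$ links loses $\Theta(n^{-1/3})$. Such a graph must deny the leader's state to $\Theta(n^{2/3})$ followers. With $n+k$ links and $n^{2/3}\le k\le n$, the least loss is $\Theta(n/k^2)$. The upper bounds are attained by explicit linear strategies.

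## I. Introduction

In a large network of coupled agents, communication links are often the scarce resource. It is therefore natural to ask how close a network can come to the centralized optimum with a given number of links, and where those links should go.

For linear quadratic mean-field teams, Arabneydi and Mahajan showed that sharing the average state is enough to attain the centralized optimum [2], [3]. Baharloo, Arabneydi and Aghdam [1] dispense with this sharing in a leader-follower network. Their strategy uses one link from the leader to each follower, which is the least number of links in a connected graph, and it loses $\mathcal O(1/n)$ over a fixed horizon. They leave the infinite horizon for future work. Related results with a prescribed information structure include an $\mathcal O(1/n)$ gap in continuous time [4], bounds beyond the mean-field setting [5], and exact solutions for finite populations [6]. For a discounted infinite horizon, Wang, Zhang and Zhang [7] assume that the error of the mean-field approximation is stable. They also show that the standard strategy needs this assumption.

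The choice of the graph has been studied through topology-dependent costs [8], convex co-design [9], latency models [10], and truncation of the centralized controller to a neighborhood [11]. To our knowledge, neither line of work gives the order of the optimal loss of a mean-field team as a function of the number of links.

This paper finds that order for the time-invariant Gaussian version of the model in [1], under Assumptions 1–3 below. The answer depends on the matrix $\Phi$ that propagates the mean-field error. If $\Phi$ is stable, the rate $1/n$ persists in the long run and cannot be improved even with $n^2/2$ links. If $\Phi$ has an eigenvalue outside the unit circle, the star achieves no polynomial rate. The same $n$ links, rearranged, give the rate $n^{-1/3}$, and no arrangement does better.

Section II states the problem. Section III gives the construction and the matching lower bounds. Section IV contains two examples, and Section V concludes the paper.

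## II. Problem Formulation

### A. Notation

We write $\mathbb N_n=\{1,\dots,n\}$, $x_{a:b}=(x_a,\dots,x_b)$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $B^\dagger$ is the pseudoinverse of $B$. A matrix is *stable* if its spectral radius is less than one.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the model data, and not on $n$, the time, the graph or the strategy. The same holds for the threshold in the phrase "for large $n$". We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Dynamics

Agent $0$ is the leader, and agents $i\in\mathbb N_n$ are the followers. States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_u}$. With the mean-field $\bar x_t=\frac1n\sum_{i=1}^n x^i_t$, the dynamics are

$$
\begin{aligned}
x^0_{t+1}&=A^0x^0_t+B^0u^0_t+D^0\bar x_t+w^0_t,\\
x^i_{t+1}&=Ax^i_t+Bu^i_t+D\bar x_t+Ex^0_t+w^i_t,\qquad i\in\mathbb N_n .
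\end{aligned}\tag{1}
$$

A bar over any other follower variable likewise denotes its average.

**Assumption 1.** The initial states and noises are mutually independent. The initial states have finite second moments, and those of the followers are i.i.d. with mean $\mu_x$. The noises are centered Gaussian, with covariance $\Sigma^0\succ0$ for the leader and $\Sigma\succ0$ for each follower. These laws, and all system and cost matrices, do not depend on $n$.

### C. Information structure

Let $\mathcal G$ be a fixed directed graph without loops on $\{0,\dots,n\}$. Let $\mathcal N_i$ consist of $i$ and all $j$ with a link $j\to i$. A strategy $\mathbf g$ is a collection of Borel control laws

$$
u^i_t=g^i_t\big(x^j_{1:t},\ j\in\mathcal N_i\big).\tag{2}
$$

The graph used in [1] is the *star*, whose links are $0\to i$ for $i\in\mathbb N_n$.

**Remark 1.** As in [1], a link carries a state and no other message. We allow perfect recall, since the strategy of [1] already depends on the past states of the leader.

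The per-step cost, with symmetric weight matrices, is

$$
\begin{aligned}
\pi_t={}&(x^0_t)^\top Q^0x^0_t+(\bar x_t-x^0_t)^\top F(\bar x_t-x^0_t)+(u^0_t)^\top R^0u^0_t\\
&+\frac1n\sum_{i=1}^n\Big[(x^i_t)^\top Qx^i_t+(x^i_t-x^0_t)^\top P(x^i_t-x^0_t)+(u^i_t)^\top Ru^i_t\Big]\\
&+\frac1{2n^2}\sum_{i,j=1}^n(x^i_t-x^j_t)^\top H(x^i_t-x^j_t).
\end{aligned}
$$

Let $J(\mathbf g)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\pi_t$, and let $J^*$ be its infimum on the complete graph. The *loss* of $\mathcal G$ is $\Delta(\mathcal G)=\inf_{\mathbf g}J(\mathbf g)-J^*$, where the infimum is over the strategies (2).

**Problem 1.** Find the order of $\Delta(n,m)=\min\{\Delta(\mathcal G):\mathcal G\text{ has at most }m\text{ links}\}$.

### D. Main challenges and contributions

The main difficulty is the lower bound. Agents can signal through their states, so one cannot restrict attention to linear strategies [12]. Moreover, every follower senses the mean-field through (1), even if it has no incoming link. One must show that all these weak observations together cannot stabilize the mean-field error cheaply.

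The exponent $1/3$ has a simple explanation. An agent that observes $k$ followers can locate the mean-field to within $k^{-1/2}$. To move the mean-field by this amount, $k$ followers must each apply an action of size $(n/k)k^{-1/2}$. Their total weight in the cost is $k/n$, so this costs $n/k^2$. Taking the required links away from the star costs a further $k/n$. The two costs balance at $k=n^{2/3}$. Theorem 1 realizes this scheme, and Lemma 2 and Theorem 2 show that neither cost can be avoided.

## III. Main Results

Following [1], define

$$
\bar A=\begin{bmatrix}A^0&D^0\\E&A+D\end{bmatrix},\qquad
\bar Q=\begin{bmatrix}Q^0+P+F&-P-F\\-P-F&Q+P+F\end{bmatrix},
$$

together with $\bar B=\operatorname{diag}(B^0,B)$, $\bar R=\operatorname{diag}(R^0,R)$ and $\breve Q=Q+P+H$.

**Assumption 2.** The matrices $\breve Q$, $\bar Q$ and $\bar R$ are positive definite. The pairs $(A,B)$, $(\bar A,\bar B)$ and $(A+D,B)$ are stabilizable.

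Let $\breve M$ and $\bar M$ be the stabilizing solutions of the discrete algebraic Riccati equations with data $(A,B,\breve Q,R)$ and $(\bar A,\bar B,\bar Q,\bar R)$. The corresponding gains are

$$
\breve L=-(R+B^\top\breve MB)^{-1}B^\top\breve MA,\qquad
\bar L=\begin{bmatrix}\bar L^{1,1}&\bar L^{1,2}\\\bar L^{2,1}&\bar L^{2,2}\end{bmatrix}=-(\bar R+\bar B^\top\bar M\bar B)^{-1}\bar B^\top\bar M\bar A .
$$

Both $\breve A=A+B\breve L$ and $\bar A+\bar B\bar L$ are stable. Put

$$
G=\bar L^{2,2}-\breve L,\qquad \Phi=\breve A+D .
$$

The matrix $\Phi$ governs the mean-field error in [1, Lemma 1]. Neither Riccati equation forces it to be stable.

**Assumption 3.** $\bar L^{2,1}\ne0$, $G\ne0$, and the pair $(\Phi,G)$ is detectable.

In words, the centralized followers react to the leader, to the mean-field, and to every unstable mode of $\Phi$. For scalar systems the assumption only says that $\bar L^{2,1}G\ne0$.

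Define the deviations from the centralized feedback by

$$
\epsilon^0_t=u^0_t-\bar L^{1,1}x^0_t-\bar L^{1,2}\bar x_t,\qquad
\epsilon^i_t=u^i_t-\breve Lx^i_t-\bar L^{2,1}x^0_t-G\bar x_t,\tag{3}
$$

and let $\ell_t=|\epsilon^0_t|^2+\frac1n\sum_{i=1}^n|\epsilon^i_t|^2$. The first lemma is the usual completion of squares, applied to the decomposition in [1]–[3].

**Lemma 1.** Under Assumptions 1 and 2, every strategy satisfies

$$
c\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\ell_t\le J(\mathbf g)-J^*\le C\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\ell_t .
$$

*Proof.* Put $X_t=(x^0_t,\bar x_t)$, $U_t=(u^0_t,\bar u_t)$, $\breve x^i_t=x^i_t-\bar x_t$ and $\breve u^i_t=u^i_t-\bar u_t$. Then

$$
\pi_t=X_t^\top\bar QX_t+U_t^\top\bar RU_t+\frac1n\sum_i\big[(\breve x^i_t)^\top\breve Q\breve x^i_t+(\breve u^i_t)^\top R\breve u^i_t\big].
$$

Let $V_t=X_t^\top\bar MX_t+\frac1n\sum_i(\breve x^i_t)^\top\breve M\breve x^i_t$, so that $0\le V_t\le C\pi_t$. For each inequality we may assume that its right side is finite, and then all states and actions are square integrable. The Riccati equations give

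$$
\mathbb E[\pi_t+V_{t+1}-V_t]=J_0+\mathbb E\tilde\ell_t,\tag{4}
$$

where $J_0=\operatorname{Tr}(\bar M\operatorname{diag}(\Sigma^0,\Sigma/n))+(1-\frac1n)\operatorname{Tr}(\breve M\Sigma)$. Here $\tilde\ell_t$ is the quadratic form of $\bar R+\bar B^\top\bar M\bar B$ at $(\epsilon^0_t,\bar\epsilon_t)$, plus the average over $i$ of the form of $R+B^\top\breve MB$ at $\epsilon^i_t-\bar\epsilon_t$. Hence $\tilde\ell_t\asymp\ell_t$.

Sum (4) over $t\le T$. Since $V_{T+1}\ge0$, the upper bound follows with $J_0$ in place of $J^*$. If $J(\mathbf g)<\infty$, then $\mathbb EV_{T+1}$ is bounded along a subsequence, and the lower bound follows in the same way. The complete graph allows $\ell_t\equiv0$, so $J^*=J_0$. ∎

### A. A graph with a hub

Fix integers $0\le p\le3n/4$ and $1\le r\le n/3$. Call follower $1$ the *hub*. Among the other followers, choose disjoint sets $\mathcal S$ (*sensors*) and $\mathcal A$ (*actuators*), each of size $r$. Also choose any set $\mathcal L\subseteq\{2,\dots,n\}$ of size $n-p-1$. Draw links

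- from the leader to the hub and to each member of $\mathcal L$;
- from each sensor to the hub;
- from the hub to each actuator.

This graph has $n-p+2r$ links.

The leader, and the followers that observe it, compute the approximate mean-field of [1]:

$$
z_1=\mu_x,\qquad f_t=\bar L^{2,1}x^0_t+Gz_t,\qquad z_{t+1}=\Phi z_t+Bf_t+Ex^0_t .
$$

Let $\zeta_t=\bar x_t-z_t$. The proposed actions are

$$
\begin{aligned}
u^0_t&=\bar L^{1,1}x^0_t+\bar L^{1,2}z_t,\\
u^i_t&=\breve Lx^i_t+\mathbf 1_{\{i\in\mathcal L\}}\frac n{|\mathcal L|}f_t+\mathbf 1_{\{i\in\mathcal A\}}\frac nr\hat a^i_t+\mathbf 1_{\{i=1\}}\sqrt r\,a_{t+1},
\end{aligned}\tag{5}
$$

where the command $a_t$ and its estimates $\hat a^i_t$ are defined as follows.

The hub can reproduce the actions of the sensors. At time $t+1$ it therefore knows

$$
y_t=\frac1r\sum_{j\in\mathcal S}(x^j_{t+1}-Ax^j_t-Bu^j_t)-Ex^0_t-Dz_t=D\zeta_t+w^{\mathcal S}_t,
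$$

where $w^{\mathcal S}_t=\frac1r\sum_{j\in\mathcal S}w^j_t$. By Assumption 2, there is a matrix $K$ such that $\Phi+BK$ is stable. Starting from $\hat\zeta_1=0$ and $a_1=0$, the hub runs

$$
\hat\zeta_{t+1}=\breve A\hat\zeta_t+Ba_t+y_t,\qquad a_{t+1}=K(\Phi\hat\zeta_t+Ba_t).\tag{6}
$$

It knows $a_{t+1}$ at time $t$, and in (5) it writes this command into its own state. Signaling through the plant is a familiar idea [12], [13]. It is cheap here because the hub has weight $1/n$ in the cost.

Actuator $i$ sets $\hat a^i_1=0$ and decodes the command by

$$
\begin{aligned}
\hat a^i_{t+1}&=r^{-1/2}B^\dagger\big[(x^1_{t+1}-\breve Ax^1_t)-(x^i_{t+1}-Ax^i_t-Bu^i_t)\big]\\
&=B^\dagger Ba_{t+1}+r^{-1/2}B^\dagger(w^1_t-w^i_t).
\end{aligned}\tag{7}
$$

The unknown term $D\bar x_t+Ex^0_t$ cancels in (7), so an actuator needs no link from the leader. The strategy is thus admissible.

**Theorem 1.** Let Assumptions 1 and 2 hold. For large $n$, the strategy (5)–(7) satisfies

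$$
\sup_t\mathbb E\ell_t\le C\Big(\frac pn+\frac n{r^2}\Big).
$$

If $\Phi$ is stable, the same strategy with no sensors or actuators and with $a_t\equiv0$ uses $n-p$ links and satisfies $\sup_t\mathbb E\ell_t\le C(p+1)/n$.

*Proof.* Average (1) over the followers and use (5), (7) and $BB^\dagger B=B$. This gives

$$
\zeta_{t+1}=\Phi\zeta_t+Ba_t+\nu_t,\qquad \nu_t=\frac{\sqrt r}nBa_{t+1}+\tilde\nu_t,\qquad\mathbb E|\tilde\nu_t|^2\le\frac Cr,
$$

where $\tilde\nu_t$ collects $\bar w_t$ and the averaged decoding noise. With $\tilde\zeta_t=\zeta_t-\hat\zeta_t$, equation (6) yields

$$
\tilde\zeta_{t+1}=\breve A\tilde\zeta_t+\nu_t-w^{\mathcal S}_t,\qquad a_{t+1}=K(\zeta_{t+1}-\Phi\tilde\zeta_t-\nu_t).
$$

Thus $(\zeta_t,\tilde\zeta_t,a_t)$ is the state of a fixed linear system with input $(\nu_t,w^{\mathcal S}_t)$. Under zero input, $\tilde\zeta_t$ and $a_t-K\zeta_t$ decay geometrically, and so does $\zeta_t$, because $\Phi+BK$ is stable. Hence this system is stable.

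By (6), $a_{t+1}$ is a linear function of the state at time $t$. The first term of $\nu_t$ therefore only perturbs the system matrix by $\mathcal O(n^{-1/2})$, which preserves uniform exponential stability for large $n$. The remaining inputs and the initial state have second moments at most $C/r$. By Minkowski's inequality,

$$
\sup_t\mathbb E\big[|\zeta_t|^2+|a_t|^2+|\hat a^i_t|^2\big]\le C/r .
$$

The pair $(x^0_t,z_t)$ has the stable system matrix $\bar A+\bar B\bar L$ and the input $(D^0\zeta_t+w^0_t,0)$. Hence $\sup_t\mathbb E|f_t|^2\le C$. Finally, $\epsilon^0_t=-\bar L^{1,2}\zeta_t$ and

$$
\epsilon^i_t=\Big(\mathbf 1_{\{i\in\mathcal L\}}\frac n{|\mathcal L|}-1\Big)f_t-G\zeta_t+\mathbf 1_{\{i\in\mathcal A\}}\frac nr\hat a^i_t+\mathbf 1_{\{i=1\}}\sqrt r\,a_{t+1}.
$$

The squared coefficient of $f_t$ has average $(p+1)/|\mathcal L|$ over $i$. Therefore

$$
\mathbb E\ell_t\le C\Big(\frac{p+1}n+\frac1r+\frac n{r^2}+\frac1n\Big),
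$$

which proves the first claim because $r\le n$.

In the second case $\zeta_{t+1}=\Phi\zeta_t+\bar w_t$, so $\sup_t\mathbb E|\zeta_t|^2\le C/n$. The same computation then applies without the last two terms of $\epsilon^i_t$. ∎

### B. Lower bounds for arbitrary graphs

Assumptions 1–3 hold throughout this subsection. For an arbitrary graph, let $p$ be the number of followers with no link from the leader, and let $k$ be the number of links that start at a follower. The graph has $n-p+k$ links.

**Lemma 2.** If $n\ge4$ and $k\le n^2/2$, then every strategy satisfies $\mathbb E\ell_t\ge c(p+1)/n$ for all $t\ge2$.

*Proof.* Fix a follower $i$. Condition on the initial states, on the noises before time $t-1$, and on $w^j_{t-1}$ for $j\in\mathcal N_i$. This determines $u^i_t$ and $x^i_t$. By (3), $-\epsilon^i_t$ is then a constant plus the independent centered vector

$$
\mathbf 1_{\{0\notin\mathcal N_i\}}\bar L^{2,1}w^0_{t-1}+\frac1nG\sum_{j\in\mathbb N_n\setminus\mathcal N_i}w^j_{t-1}.
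$$

Since $\sum_{i=1}^n|\mathbb N_n\setminus\mathcal N_i|\ge n(n-1)-k\ge n^2/4$, we obtain

$$
\mathbb E\ell_t\ge\frac pn\operatorname{Tr}\big(\bar L^{2,1}\Sigma^0(\bar L^{2,1})^\top\big)+\frac1{4n}\operatorname{Tr}(G\Sigma G^\top).
$$

Both traces are positive. ∎

For the next two lemmas, suppose that $\rho:=\rho(\Phi)>1$ and $q:=2k+1\le n/2$, and fix a strategy. Choose a set $\mathcal K$ of exactly $q$ followers that contains every follower incident to one of the $k$ links. Call $\mathcal K$ the *core* and $\mathcal C=\mathbb N_n\setminus\mathcal K$ the *crowd*. The leader and the core observe only states of the leader and the core. A member of the crowd observes only itself and possibly the leader.

Fix $\theta\in(1,\rho)$ that is not the modulus of an eigenvalue of $\Phi$, and set

$$
\tau=\Big\lceil\frac{2\log n}{\log\theta}\Big\rceil,\qquad\delta=(\log n)^{-2d_x-10},\qquad\kappa=\sqrt\delta\,(\log n)^3=(\log n)^{-d_x-2}.
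$$

Consider any window $t_0,\dots,t_0+\tau$, and relabel its times as $s=0,\dots,\tau$. An *outcome* consists of the *past* (the initial states and all noises before the window) and the noises $w_{0:\tau-1}$. For two outcomes with the same past, mark the second by primes and define, for $\mathcal I\in\{\mathcal C,\mathcal K\}$,

$$
e_s=\bar x'_s-\bar x_s,\qquad S_s=\frac1n+\sum_{j=0}^{s-1}|e_j|^2,\qquad\chi^{\mathcal I}_s=\frac1n\sum_{i\in\mathcal I}\big(\epsilon'^{\,i}_s-\epsilon^i_s+Ge_s\big).\tag{8}
$$

When the leader's states agree, $\chi^{\mathcal I}_s$ is the contribution of $\mathcal I$ to the change in the average action, apart from the local feedback $\breve Lx^i_s$.

The next lemma shows that, under a strategy with small loss, the crowd hardly responds to a displacement of the mean-field. The obstacle is that the mean-field depends on the crowd's own noises, through control laws that may be discontinuous. We remove this dependence by a bounded-density argument, in the spirit of the max-information method of [14].

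**Lemma 3.** Suppose that $\sum_{s=0}^\tau\mathbb E\ell_s\le\delta$. For large $n$, there is a Borel set $\Omega_0$ of outcomes with $\mathbb P(\Omega_0)\ge0.9$ and the following properties.

1. On $\Omega_0$, $\sum_{s=0}^\tau\ell_s\le20\delta$.
2. If two outcomes in $\Omega_0$ have the same past and the same leader states up to a time $s\le\tau$, and if $S_s\le1$, then

$$
|\chi^{\mathcal C}_s|\le C\kappa\sqrt{S_s}.\tag{9}
$$

*Proof.* Let $\xi_s=(\xi^0_s,\bar\xi_s)=X_s-(\bar A+\bar B\bar L)^sX_0$ and $\xi=\xi_{1:\tau}\in\mathbb R^{2d_x\tau}$. Then $\xi_0=0$ and

$$
\xi_{s+1}=(\bar A+\bar B\bar L)\xi_s+\bar B(\epsilon^0_s,\bar\epsilon_s)+(w^0_s,\bar w_s).\tag{10}
$$

By stability, $\mathbb E|\xi|^2\le C\tau$. Hence $\mathbb P(|\xi|>\log n)\le C/\log n$.

Condition on the past. By (1) and (2), the states and actions of a follower $i\in\mathcal C$ are determined recursively by the leader's states and the vectors $D\bar x_j+w^i_j$. There are therefore Borel maps $\varphi^i_s$, depending measurably on the past, such that

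$$
\epsilon^i_s=\varphi^i_s\big(\xi^0_{1:s},(D\bar\xi_j+w^i_j)_{0\le j<s}\big)-G\bar\xi_s .
$$

Put $b=5\sqrt{n\delta}$ and $\Lambda=(\log n)^3$. Let $\tilde\varphi^i_s$ be $\varphi^i_s$ followed by projection onto the ball of radius $b$ about the origin.

*Fixed paths.* For a deterministic path $\xi$ with $|\xi|\le\log n$, define

$$
Z^i_s(\xi)=\tilde\varphi^i_s\big(\xi^0_{1:s},(D\bar\xi_j+w^i_j)_{0\le j<s}\big)-G\bar\xi_s .
$$

These vectors are independent over $i\in\mathcal C$, and $|Z^i_s(\xi)|\le2b$ for large $n$. Write $\mathbb E_w$ for integration over the crowd's noises with the path held fixed, and let

$$
\mathsf m_s(\xi)=\sum_{i\in\mathcal C}\mathbb E_wZ^i_s(\xi),\qquad\mathsf v_s(\xi)=\sum_{i\in\mathcal C}\mathbb E_w|Z^i_s(\xi)|^2 .
$$

Call $\xi$ *atypical* for a realization of the crowd's noises if, for some $s\le\tau$, one of the following holds:

- (i) $\mathsf v_s(\xi)>8b^2\Lambda$ and $\sum_i|Z^i_s(\xi)|^2\le b^2$;
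- (ii) $\mathsf v_s(\xi)\le8b^2\Lambda$ and $|\sum_iZ^i_s(\xi)-\mathsf m_s(\xi)|>6\sqrt{d_x}\,b\Lambda$.

For (i), apply $\exp(-y)\le1-y/2$ to $y=|Z^i_s|^2/(4b^2)\in[0,1]$. Markov's inequality then bounds the probability by $\exp(\frac14-\mathsf v_s/(8b^2))\le2\exp(-\Lambda)$.

For (ii), apply Bernstein's inequality [15] to each coordinate. The centered summands are bounded by $4b$, and their total variance is at most $8b^2\Lambda$. The probability is therefore at most

$$
2d_x\exp\Big(-\frac{36b^2\Lambda^2}{2(8b^2\Lambda+8b^2\Lambda)}\Big)\le2d_x\exp(-\Lambda).
$$

Hence each fixed path is atypical with probability at most $2d_x(\tau+1)\exp(-\Lambda)$.

*The realized path.* Condition on the past, on all the crowd's noises in the window, and on all other noises before time $s$. This determines $\xi_{1:s}$. By (10), $\xi_{s+1}$ is then Gaussian with covariance $\operatorname{diag}(\Sigma^0,q\Sigma/n^2)$. Since $q\ge1$, its density is at most $Cn^{d_x}$.

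Consequently, given only the past and the crowd's noises, $\xi$ has a density bounded by $(Cn^{d_x})^\tau$. By Fubini's theorem, the probability that the realized path satisfies $|\xi|\le\log n$ and is atypical is at most

$$
(Cn^{d_x})^\tau(2\log n)^{2d_x\tau}\,2d_x(\tau+1)\exp(-\Lambda)\le\exp\big(C(\log n)^2-(\log n)^3\big).
$$

Let $\Omega_0$ be the event that $\sum_s\ell_s\le20\delta$, that $|\xi|\le\log n$, and that $\xi$ is not atypical. Its probability is at least $0.95-o(1)$. On $\Omega_0$,

$$
|\varphi^i_s|\le\sqrt{20n\delta}+\|G\|\log n\le b
$$

for large $n$, so the projection is inactive and $Z^i_s(\xi)=\epsilon^i_s$. In particular, $\sum_i|Z^i_s|^2\le20n\delta\le b^2$. Since (i) and (ii) both fail,

$$
\mathsf v_s(\xi)\le8b^2\Lambda,\qquad\Big|\sum_{i\in\mathcal C}\epsilon^i_s-\mathsf m_s(\xi)\Big|\le Cb\Lambda.\tag{11}
$$

*Comparison of two outcomes.* Take two outcomes as in property 2, and regard their paths $\xi$ and $\xi'$ as fixed. The arguments of $\tilde\varphi^i_s$ for these paths differ only by the shift $(De_j)_{j<s}$. Let $\Gamma^i$ be the Gaussian likelihood ratio of this shift of $w^i_{0:s-1}$. Then $\mathbb E_w\Gamma^i=1$ and, because $S_s\le1$,

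$$
\mathbb E_w(\Gamma^i-1)^2=\exp\Big(\sum_{j<s}|\Sigma^{-1/2}De_j|^2\Big)-1\le CS_s .
$$

The Cauchy–Schwarz inequality gives

$$
\big|\mathsf m_s(\xi')-\mathsf m_s(\xi)+|\mathcal C|Ge_s\big|=\Big|\sum_{i\in\mathcal C}\mathbb E_w\big[Z^i_s(\xi)(\Gamma^i-1)\big]\Big|\le C\sqrt{n\,\mathsf v_s(\xi)\,S_s}.
$$

Apply (11) to both outcomes and divide by $n$. This yields

$$
|\chi^{\mathcal C}_s|\le C\sqrt{\delta\Lambda S_s}+C\Lambda\sqrt{\delta/n}\le C\kappa\sqrt{S_s}.\qquad∎
$$

Let $\sigma$ be the least integer with $\rho^{\sigma-1}\ge\sqrt{n/q}$. This is the time that a displacement of size $n^{-1/2}$ needs to grow to size $q^{-1/2}$. For large $n$, we have $2\le\sigma<\tau$ and $\theta^{\tau-\sigma}\ge n$.

The next proof plants such a displacement. It is hidden from the core until time $\sigma$, and it never appears in the leader's state. After time $\sigma$, it is too large for the core to remove cheaply. Coupling by an adapted shift of the noise is a standard device in the ergodic theory of stochastic equations [16], where it brings two trajectories together. Here it separates them.

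**Lemma 4.** There are constants $\eta\in(0,\frac12]$ and $c_0>0$ such that, for large $n$ and $q\le\eta n$, the inequalities

$$
\sum_{s=0}^\tau\mathbb E\ell_s\le\delta,\qquad\sum_{s=\sigma}^\tau\theta^{-2(s-\sigma)}\,\mathbb E\ell_s\le c_0\frac n{q^2}\tag{12}
$$

cannot both hold.

*Proof.* Suppose that both hold. Let $\Omega$ be the part of $\Omega_0$ on which

$$
\sum_{s=\sigma}^\tau\theta^{-2(s-\sigma)}\ell_s\le20c_0\frac n{q^2}.\tag{13}
$$

Then $\mathbb P(\Omega)\ge0.85$.

Choose a complex unit eigenvector $v$ of $\Phi$, with an eigenvalue $\lambda$ of modulus $\rho$, such that $\operatorname{Re}v\ne0$. For a constant $\gamma\in(0,1]$ to be fixed below, put

$$
e^*_s=\gamma q^{-1/2}\operatorname{Re}(\lambda^{s-\sigma}v),\qquad\alpha_s=\gamma q^{-1/2}\rho^{s-\sigma}.
$$

Then $e^*_{s+1}=\Phi e^*_s$, $|e^*_s|\le\alpha_s$, and $\gamma/(\rho\sqrt n)\le\alpha_1\le\gamma/\sqrt n$.

*Step 1: The coupling.* Run a second copy of the closed-loop system with the same past and with the noises $w'^{\,i}_s=w^i_s+h^i_s$, $0\le s<\tau$. The leader's shift is

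$$
h^0_s=-D^0e_s-B^0(u'^{\,0}_s-u^0_s).
$$

The followers' shifts are as follows.

| | $s=0$ | $1\le s<\sigma$ | $s\ge\sigma$ |
|---|---|---|---|
| $i\in\mathcal K$ | $0$ | $-De_s$ | $0$ |
| $i\in\mathcal C$ | $\frac n{n-q}e^*_1$ | $\frac q{n-q}De_s$ | $0$ |

The *energy* of $h_s$ is $|(\Sigma^0)^{-1/2}h^0_s|^2+\sum_{i\ge1}|\Sigma^{-1/2}h^i_s|^2$. If applying $h_s$ would raise the accumulated energy above $1$, replace $h_s$ and all later shifts by zero. Call time $s$ *live* if none of $h_0,\dots,h_{s-1}$ has been replaced.

The shift $h_s$ is a function of the past and $w_{0:s-1}$. By induction, it is also a function of the past and $w'_{0:s-1}$. The chain rule shows that the relative entropy of the law of the primed outcome, with respect to the original law, is half the expected total energy. It is thus at most $1/2$. By Pinsker's inequality [15], the primed outcome lies in $\Omega$ with probability at least $0.85-0.5$. Hence both outcomes lie in $\Omega$ with probability at least $0.2$. Fix such a pair. The rest of the proof is deterministic.

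If $s$ is live, the leader's states agree in the two copies up to time $s$. The leader and the core observe only one another, so by induction their states and actions all agree up to time $\min\{s,\sigma\}$. In particular, $\chi^{\mathcal K}_s=0$ at live times $s\le\sigma$.

If time $1$ is live, then $e_1=e^*_1$. For $s\ge1$ the followers' shifts sum to zero. Thus, whenever $s\ge1$ and $s+1$ is live, (1), (3) and (8) give

$$
e_{s+1}=\Phi e_s+B(\chi^{\mathcal C}_s+\chi^{\mathcal K}_s).\tag{14}
$$

*Step 2: Growth until time $\sigma$.* We claim that every $s$ with $1\le s\le\sigma$ is live and satisfies

$$
|e_s-e^*_s|\le\alpha_s/\log n.\tag{15}
$$

Let $0\le s<\sigma$, and suppose that the claim holds at times $1,\dots,s$. Then $|e_j|\le2\alpha_j$ for $j\le s$. The total energy of $h_0,\dots,h_s$ is at most

$$
Cn\alpha_1^2+Cq\sum_{j=1}^s\alpha_j^2\le C\gamma^2,
$$

and $S_{s+1}\le1/n+C\gamma^2$, with $C$ independent of $\gamma$. Fix $\gamma$ so that $C\gamma^2\le1/2$. Then $s+1$ is live and $S_{s+1}\le1$. From now on, constants may depend on $\gamma$.

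We have $S_j\le C\alpha_j^2$ for $1\le j\le s+1$. We also have $\|\Phi^j\|\le C(1+j)^{d_x-1}\rho^j$ for all $j\ge0$. Equations (9) and (14) therefore yield

$$
|e_{s+1}-e^*_{s+1}|=\Big|\sum_{j=1}^s\Phi^{s-j}B\chi^{\mathcal C}_j\Big|\le C\tau^{d_x}\kappa\,\alpha_{s+1}\le\frac{C\alpha_{s+1}}{(\log n)^2}.
$$

This proves the claim for large $n$. It also shows that $S_\sigma\le C/q$, and that the shifts before time $\sigma$ have total energy at most $1/2$.

*Step 3: The displacement remains small.* Let $s\ge1$ be live, with $S_s\le1$. Then $|\chi^{\mathcal C}_s|\le C\kappa$ by (9). For $\mathcal I\in\{\mathcal C,\mathcal K\}$, the Cauchy–Schwarz inequality gives

$$
\Big|\chi^{\mathcal I}_s-\frac{|\mathcal I|}nGe_s\Big|\le\sqrt{\frac{|\mathcal I|}n}\Big(\sqrt{\ell_s}+\sqrt{\ell'_s}\Big).\tag{16}
$$

The right side is at most $C\sqrt\delta\le C\kappa$. Taking $\mathcal I=\mathcal C$ shows that $|Ge_s|\le C\kappa$. Taking $\mathcal I=\mathcal K$ then shows that $|\chi^{\mathcal K}_s|\le C\kappa$.

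By detectability, there is a matrix $K_0$ such that $\Phi-K_0G$ is stable. If $s+1$ is live, (14) gives

$$
|e_{s+1}-(\Phi-K_0G)e_s|\le C\kappa .
$$

Also $|e_1|\le n^{-1/2}\le\kappa$. Hence there is a constant $C_1$ such that $|e_{s+1}|\le C_1\kappa$ whenever $s+1$ is live and $S_s\le1$.

Now suppose that $s<\tau$ is live and that $|e_j|\le C_1\kappa$ for all $j\le s$. Then $S_s\le1/n+C_1^2\tau\kappa^2\le1$ for large $n$. For $\sigma\le j\le s$, the only nonzero shift is

$$
h^0_j=-(D^0+B^0\bar L^{1,2})e_j-B^0(\epsilon'^{\,0}_j-\epsilon^0_j).
$$

These shifts have total energy at most $C\tau\kappa^2\le1/2$. Together with Step 2, this shows that $s+1$ is live, and so $|e_{s+1}|\le C_1\kappa$. By induction, every $s\le\tau$ is live and satisfies $S_s\le1$ and $|e_s|\le1$.

*Step 4: The core cannot stop the growth.* Let $\Psi=\Phi/\theta$. Write each $e\in\mathbb R^{d_x}$ as $e^++e^-$, along the invariant subspaces of $\Psi$ for the eigenvalues outside and inside the unit circle. Define the quadratic form

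$$
W(e)=\sum_{j\ge1}|\Psi^{-j}e^+|^2-\sum_{j\ge0}|\Psi^je^-|^2,
$$

where the inverse is taken on the first subspace. Then $W(\operatorname{Re}v)>0$ and

$$
W(\Psi e)=W(e)+|e^+|^2+|e^-|^2\ge W(e)+\tfrac12|e|^2 .
$$

By Young's inequality, for all $e$ and $\chi$,

$$
W(\Phi e+B\chi)\ge\theta^2W(e)+\tfrac14|e|^2-C|\chi|^2 .
$$

By (9) and (16),

$$
|\chi^{\mathcal C}_s+\chi^{\mathcal K}_s|^2\le C\Big(\kappa^2S_s+\eta^2|e_s|^2+\frac qn(\ell_s+\ell'_s)\Big).
$$

Fix $\eta$ small enough that these two bounds and (14) imply

$$
W(e_{s+1})\ge\theta^2W(e_s)+\tfrac18|e_s|^2-C_2\kappa^2S_s-C_2\frac qn(\ell_s+\ell'_s)
$$

for a constant $C_2$. Put $\omega=C_2\kappa^2/(\theta^2-1)$, which is at most $1/8$ for large $n$, and let $Y_s=W(e_s)-\omega S_s$. Since $S_{s+1}=S_s+|e_s|^2$,

$$
Y_{s+1}\ge\theta^2Y_s-C_2\frac qn(\ell_s+\ell'_s),\qquad\sigma\le s<\tau.\tag{17}
$$

By (15) and $S_\sigma\le C/q$, we have $Y_\sigma\ge c_1/q$ for large $n$, where $c_1=\gamma^2W(\operatorname{Re}v)/2$. Iterate (17) and apply (13) to both outcomes. This gives

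$$
\theta^{-2(\tau-\sigma)}Y_\tau\ge\frac{c_1-40C_2c_0}q .
$$

Neither $c_1$ nor $C_2$ depends on $c_0$. With $c_0=c_1/(80C_2)$, the right side is at least $c_1/(2n)$. By Step 3, however, $Y_\tau\le W(e_\tau)\le C$, so the left side is at most $C/n^2$. This is a contradiction for large $n$. ∎

**Theorem 2.** Let Assumptions 1–3 hold, let $\rho(\Phi)>1$, and put $\beta=2d_x+11$. For large $n$, consider any graph in which $k\le n^2/2$ links start at followers. Then, for every strategy and every $T\ge2\tau$,

$$
\frac1T\sum_{t=1}^T\mathbb E\ell_t\ge c\min\Big\{\frac1{(\log n)^\beta},\ \frac n{(k+1)^2}\Big\}.
$$

The same lower bound holds for $\Delta(\mathcal G)$.

*Proof.* If $2k+1>\eta n$, then $n/(k+1)^2\le C/n$, and Lemma 2 applies. Otherwise, Lemma 4 shows that for every $t_0$,

$$
\frac1\delta\sum_{s=0}^\tau\mathbb E\ell_{t_0+s}+\frac{q^2}{c_0n}\sum_{s=\sigma}^\tau\theta^{-2(s-\sigma)}\,\mathbb E\ell_{t_0+s}\ge1 .
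$$

Summing over $t_0=1,\dots,T-\tau$ gives

$$
\Big(\frac{\tau+1}\delta+\frac{Cq^2}n\Big)\sum_{t=1}^T\mathbb E\ell_t\ge\frac T2 .
$$

This proves the first claim. The second follows from Lemma 1. ∎

### C. Solution of Problem 1

**Theorem 3.** Let Assumptions 1–3 hold. For large $n$, the following hold uniformly over $n/2\le m\le n^2/2$.

(a) If $\rho(\Phi)<1$, then $\Delta(n,m)\asymp\big(1+(n-m)_+\big)/n$.

(b) If $\rho(\Phi)>1$, then

$$
\Delta(n,m)\asymp
\begin{cases}
(n-m)/n,& n/2\le m\le n-n^{2/3},\\[2pt]
n^{-1/3},&|m-n|\le n^{2/3},\\[2pt]
n/(m-n)^2,& n+n^{2/3}\le m\le2n,\\[2pt]
1/n,&2n\le m\le n^2/2 .
\end{cases}
$$

In every case, the order is attained by a linear strategy.

*Proof.* A graph with at most $m$ links has $p\ge(n-m)_+$ and $k\le\min\{m,\,m-n+p\}$. Lemmas 1 and 2 give

$$
\Delta(\mathcal G)\ge c\,\frac{p+1}n\ge c\,\frac{1+(n-m)_+}n.\tag{18}
$$

Together with Lemma 1 and the second part of Theorem 1 for $p=(n-m)_+$, this proves (a).

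For (b), put $k_0=\max\{m-n,\,n^{2/3}\}$. If $p\ge n^{2/3}$, then (18) gives $\Delta(\mathcal G)\ge cn^{-1/3}\ge cn/k_0^2$. If $p<n^{2/3}$, then $k+1\le3k_0$, and Theorem 2 gives $\Delta(\mathcal G)\ge cn/k_0^2$ again. Hence

$$
\Delta(n,m)\ge c\Big(\frac{1+(n-m)_+}n+\frac n{k_0^2}\Big),
$$

which is the stated lower bound in all four ranges.

For the upper bound, apply Theorem 1 and Lemma 1. If $m\le n+n^{2/3}$, take $r=\lceil n^{2/3}\rceil$ and $p=2r+(n-m)_+$. Otherwise, take $p=0$ and $r=\lfloor\min\{m-n,n\}/3\rfloor$. In both cases the graph has at most $m$ links, and $p/n+n/r^2$ has the stated order. ∎

**Corollary 1.** Let Assumptions 1–3 hold, let $\rho(\Phi)>1$, and let $n$ be large.

1. The star has loss at least $c(\log n)^{-\beta}$. The least loss with $n$ links is of order $n^{-1/3}$, and this order is attained by a graph whose underlying undirected graph is a spanning tree.
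2. In any sequence of graphs with at most $n$ links and loss $\mathcal O(n^{-1/3})$, the number of followers with no link from the leader is $\Theta(n^{2/3})$.
3. If the star must be kept and at most $k$ links may be added, where $\sqrt n(\log n)^{\beta/2}\le k\le n$, then the least loss is of order $n/k^2$.

*Proof.* For the first claim, apply Theorem 2 with $k=0$ and Theorem 3 with $m=n$. In the construction, take $p=2r$ and $\mathcal L=\{2,\dots,n\}\setminus(\mathcal S\cup\mathcal A)$, which gives a tree.

For the second claim, (18) gives $p=\mathcal O(n^{2/3})$. Theorem 2 forces $k$ to be at least of order $n^{2/3}$, and $p\ge k$.

The third claim follows from Theorem 2, and from Theorem 1 with $p=0$ and $r=\lfloor k/3\rfloor$. ∎

**Remark 2.** A logarithmic horizon is enough for these effects. Consider the horizon $T$ with the terminal cost $V_{T+1}$. By (4), the loss per step is then of order $\frac1T\sum_{t\le T}\mathbb E\ell_t$. Theorem 3 and Corollary 1 therefore hold for this loss as well, uniformly over $T\ge C\log n$. This is consistent with [1], where $T$ is fixed as $n$ grows.

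## IV. Numerical Examples

**Example 1.** Consider the scalar network with unit noise variances and

$$
\begin{gathered}
A^0=A=B^0=B=D=R^0=R=1,\qquad D^0=E=0,\\
Q^0=0.45,\quad Q=1.7,\quad P=0.5,\quad F=0.4,\quad H=0.05 .
\end{gathered}
$$

Substitution in the Riccati equations verifies the exact values

$$
\breve M=3,\quad\breve L=-0.75,\quad
\bar M=\begin{bmatrix}2&-1\\-1&6\end{bmatrix},\quad
\bar L=\begin{bmatrix}-0.65&0.1\\0.05&-1.7\end{bmatrix}.
$$

Thus $\bar L^{2,1}=0.05$, $G=-0.95$ and $\Phi=1.25$, so Theorem 3(b) applies. Its hypotheses are open conditions on the matrices, so it also applies to all nearby systems.

Under the stationary form of the strategy of [1], $\zeta_{t+1}=1.25\,\zeta_t+\bar w_t$ and $\ell_t\ge|G\zeta_t|^2$. The average cost of that strategy is therefore infinite for every $n$. The tree of Corollary 1 has the same number of links and attains a loss of order $n^{-1/3}$. With $K=-1.25$, its hub runs

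$$
\hat\zeta_{t+1}=0.25\,\hat\zeta_t+a_t+y_t,\qquad a_{t+1}=-1.25\,(1.25\,\hat\zeta_t+a_t).
$$

**Example 2.** Example 1 of [1] has $A=1$, $B=0.9$, $R=100$ and $\breve Q=8$. These values give $\breve M\approx35.68$ and $\Phi\approx0.776+D$. For the value $D=0.05$ used there, $\Phi$ is stable, and by Theorem 1 the star keeps the rate $\mathcal O(1/n)$ in the long run. With the other parameters unchanged, $\rho(\Phi)>1$ as soon as $D\ge0.225$. A moderate coupling is thus enough to make the mean-field error unstable.

## V. Conclusions

Under Assumptions 1–3 and for $\rho(\Phi)\ne1$, the least long-run loss of a leader-follower mean-field team has been determined up to constant factors, for every link budget between $n/2$ and $n^2/2$. If the mean-field error is stable, the star of [1] is order-optimal. If it is exponentially unstable, the best use of $n$ links takes about $n^{2/3}$ of them from the leader and attaches them to one follower. The loss is then $\Theta(n^{-1/3})$, and the rate $1/n$ returns only with a number of extra links proportional to $n$.

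The case $\rho(\Phi)=1$ and the sharp constants are not treated here, and the exponent $\beta$ has not been optimized. The lower bounds are proved for Gaussian noise, a fixed graph, and links that carry only states. Switching graphs and links that carry coded messages are natural subjects for further work.
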